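\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\intercal}}

\begin{document}

\title{\bf Transfer learning of individualized treatment rules from one random site: minimax rates for Gaussian covariates with vanishing overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best linear individualized treatment rule (ITR) in a trial need not be the best one in the target population, and the usual remedy is to reweight the trial. When many covariates are imbalanced, weighting keeps an exponentially small fraction of the sample, and existing guarantees need a model for the treatment effect. We show that no such model is needed if the trial is run at one randomly drawn site. We assume bounded outcomes, an effect that depends on the site only through $p$ covariates, and a Gaussian random-effects model for these covariates with intraclass correlations at most $\delta^2<1$. With $n$ trial subjects and at least as many real-world covariate records, the minimax regret against the best linear ITR is $n^{-\Theta(1/\log p)}$ for large $p$ and $p^{C}\le n\le\exp(p^{1/3})$, with constants depending on $\delta$. The learner is not computationally efficient. For the average treatment effect, with known isotropic covariate laws, Gaussian noise and bounded effect variance, we find the exact limiting minimax risk. It drops at each integer power of $p$ and is attained by explicit signed weights, whereas nonnegative outcome-free weights cannot improve on the unweighted mean.
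\end{abstract}

\section{Introduction}

Clinicians and policymakers prefer treatment rules that they can read, such as linear rules. Restricting the form of an \emph{individualized treatment rule} (ITR) has a side effect: the best rule then depends on the covariate distribution, so a rule learned in a trial may be poor in the population. Wu and Yang (2021) address this by weighting the trial toward a sample of real-world data (RWD). They prove risk consistency when the sampling score is bounded away from zero. They also stress that weighting reduces the effective sample size, and they use cross-validation to choose between weighted and unweighted learners.

With many covariates, both choices can fail. Overlap forces the average imbalance per covariate to vanish as the dimension grows (D'Amour et al., 2021). If each of $p$ covariates is moderately imbalanced, the unweighted learner stays biased and the weights have a variance exponential in $p$. Regret bounds for weighted and doubly robust learners require control of the weights (Kitagawa and Tetenov, 2018; Uehara et al., 2020). Methods for poor overlap change the population being optimized (Kallus, 2021; Chen et al., 2021), optimize a worst case (Zhao et al., 2019; Mo et al., 2021), or restrict the regression function, for example to low-degree polynomials (Kalavasis et al., 2024). For unrestricted bounded functions, Adil and B{\l}asiok (2025) estimate a target mean from polynomially many samples when two Gaussian laws are a bounded distance apart. They also show that in the worst case the sample size must be as large as a typical density ratio.

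In this article we show that this barrier disappears when the trial recruits at a \emph{single random site}. We take the worst case over treatment effects and average over the site. This is the criterion of Chen, Valiant and Valiant (2020), who compute near-optimal linear estimators for finite populations and ask which sampling mechanisms allow a vanishing error. Jeong and Rothenh\"ausler (2024) also treat shifts as random, but theirs are small and are reduced by combining several sources. Here there is one source, and it can be almost singular to the target.

Our main result concerns a Gaussian random-effects model with unknown parameters and intraclass correlations bounded away from one. For every bounded treatment effect, $\{p+\log(1/\eps)\}^{O(\log(1/\eps))}$ observations suffice to find a linear ITR with regret $\eps$. A lower bound shows that $p^{\Omega(\log(1/\eps))}$ observations are necessary for small fixed $\eps$ and large $p$. The effect need not be smooth and the optimal rule need not be linear. For the average effect in an isotropic model with Gaussian noise, we also determine the limiting minimax risk exactly, and we show that a weighting estimator needs negative weights to beat the unweighted mean.

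The method joins the trial to the target by a path of distributions. Ordinary weighting reaches only a tiny part of this path, but the randomness of the site makes the rest recoverable by analytic continuation. Several ideas have precedents. Extrapolation along an artificial path is the principle of Cook and Stefanski (1994), and Polyanskiy et al.\ (2017) use complex analysis to find minimax rates for linear functionals. The passage from local to global frequencies in Proposition~\ref{prop:structure} is in the spirit of the restriction inverse theorem of Bhangale et al.\ (2024). Risks that drop at integer powers of the dimension also occur in kernel regression (Ghorbani et al., 2021).

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:method} introduces the site model and the learner. Section~\ref{sec:theory} states the minimax results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Supplementary Material that follows.

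\section{Basic Setup}\label{sec:setup}

\subsection{Notation}

Each subject has covariates $X\in\mathbb R^p$, a treatment $A\in\{0,1\}$, potential outcomes $Y^*(0),Y^*(1)$ and an observed outcome $Y$. The covariates have law $P_0$ in the target population and $P_1$ at the trial site. Given the site, we observe $n$ i.i.d.\ copies of $(X,A,Y)$ from the trial. The RWD consist of $m$ i.i.d.\ draws from $P_0$, independent of the site and the trial.

\begin{assumption}\label{a1}
(a) $Y=Y^*(A)$, and $Y^*(0),Y^*(1)\in[0,1]$. (b) In the trial, $A$ is an independent fair coin. (c) The contrast function $\tau(x)=\E\{Y^*(1)-Y^*(0)\mid X=x\}$ is the same at every site and in the target population.
\end{assumption}

The score $Z=(2A-1)(2Y-1)$ then lies in $[-1,1]$ and has conditional mean $\tau(X)$. The contrast may be any measurable function into $[-1,1]$. A rule $d$ has target value $V(d)=\E Y^*\{d(X)\}$, and its gain over treating nobody is
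\[
G(d)=V(d)-V(0)=\int\tau d\;\mathrm dP_0 .
\]
Let $\mathcal D$ be the class of linear rules $d_{u,t}(x)=\one(u\T x>t)$, with $|u|=1$ and $t\in[-\infty,\infty]$. The regret of $\hat d\in\mathcal D$ is $\mathrm{Reg}(\hat d)=\sup_{d\in\mathcal D}V(d)-V(\hat d)\le1$.

\subsection{Existing transfer weights}

Weighting methods estimate $G(d)$ by $\sum_iw_iZ_id(X_i)$, possibly with a regression-adjusted score, and maximize over $\mathcal D$. In Wu and Yang (2021) the weights are nonnegative and do not use the outcomes. They either estimate the ratio $w=\mathrm dP_0/\mathrm dP_1$ or balance covariate moments against the RWD. By Jensen's inequality, the effective sample size of the true ratio satisfies
\begin{equation}\label{eq:ess}
n\Big/\int w^2\,\mathrm dP_1\le n\exp\{-\mathrm{KL}(P_0\|P_1)\}.
\end{equation}

\section{Transfer learning of ITRs from a random site}\label{sec:method}

\subsection{Assumptions on the site}

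We regard the population as a mixture of sites, one of which hosts the trial. Fix $\delta\in(0,1)$. Unless stated otherwise, constants $c,C,C_1,\dots$ are positive and depend only on $\delta$, and unnumbered ones may change between occurrences.

\begin{assumption}\label{a2}
$P_0=N(\mu_0,\Sigma)$ with $\Sigma$ nonsingular. The site effect is $\mu\sim N(0,B)$ with $0\preceq B\preceq\delta^2\Sigma$, and $P_1=N(\mu_0+\mu,\Sigma-B)$.
\end{assumption}

This is the one-way random-effects model, with between-site covariance $B$ and intraclass correlations at most $\delta^2$. Averaging $P_1$ over $\mu$ gives $P_0$. The learner knows only $\delta$. Probabilities and expectations include the draw of $\mu$.

The \emph{isotropic model} is the case $\mu_0=0$, $\Sigma=I$, $\mu=\delta\Theta$ with $\Theta\sim N(0,I)$. There $\mathrm{KL}(P_0\|P_1)\ge cp$, so the effective sample size in \eqref{eq:ess} is at most $ne^{-cp}$. If $\tau$ could be chosen after the site, no method would work. The contrasts $1$ and $\mathrm{sign}(\mu\T x-|\mu|^2/2)$ agree, with high probability, on a trial of size $e^{cp}$, and they have opposite signs on almost all of the target.

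\subsection{Signed transfer weights for a single rule}

We join the two populations by the path
\begin{equation}\label{eq:path}
P_z=N(\mu_0+z\mu,\ \Sigma-z^2B),\qquad 0\le z\le1 .
\end{equation}
Consider the isotropic model, and let $g=\sum_{l\ge0}g_l$ be the decomposition of $g\in L^2(P_0)$ by Hermite degree. Mehler's formula gives $\int g\,\mathrm dP_z=\sum_l(z\delta)^lg_l(\Theta)$. For a polynomial $q$ with $q(0)=1$, define the weight
\begin{equation}\label{eq:W}
W_q=q\Big(z\frac{\partial}{\partial z}\Big)\frac{\mathrm dP_z}{\mathrm dP_1}\Big|_{z=1}.
\end{equation}
Mehler's series for $\mathrm dP_z/\mathrm dP_0$ converges in $L^2(P_0)$ for $|z|<1/\delta$, so we may differentiate termwise to get $\int W_qg\,\mathrm dP_1=\sum_lq(l)\delta^lg_l(\Theta)$. By orthogonality,
\begin{equation}\label{eq:bias}
\E\Big(\int W_qg\,\mathrm dP_1-\int g\,\mathrm dP_0\Big)^2\le\sup_{l\ge1}\{\delta^lq(l)\}^2\ \mathrm{Var}_{P_0}(g).
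\end{equation}
This suggests choosing $q$ as a minimizer $q_k$ in
\[
e_k=\min_{\deg q\le k,\ q(0)=1}\ \sup_{l\ge1}\delta^l|q(l)| .
\]
Degree $k=0$ gives the unweighted estimator and $e_0=\delta$.

\begin{lemma}\label{lem:ek}
For all $k\ge0$, $\ (1-\delta)\delta^{k+1}/\{3(k+1)\}\le e_k\le\delta^{k+1}/(1-\delta^2)^{1/2}$.
\end{lemma}

So the bias falls geometrically in $k$, while the variance of $W_{q_k}$ will turn out to be only of order $p^k$. For a single rule, this tradeoff does not need normality. It also holds for independent discrete covariates or independent blocks.

\begin{proposition}\label{prop:product}
Let Assumption~\ref{a1} hold. In place of Assumption~\ref{a2}, let $(\Theta_j,X_j)$, $j\le p$, be independent pairs, each with maximal correlation at most $\delta$. Let $P_{0j}$ be the law of $X_j$ and $P_{1j}$ its law given $\Theta_j$, and suppose that $\E\chi^2(P_{0j}\|P_{1j})\le\chi$. Define $W_{q_k}$ by \eqref{eq:W} with $P_z=\bigotimes_j\{(1-z)P_{0j}+zP_{1j}\}$. Then, for every fixed rule $d$,
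\[
\E\Big\{\frac1n\sum_{i=1}^nW_{q_k}(X_i)Z_id(X_i)-G(d)\Big\}^2\le e_k^2+C(k,\delta,\chi)\frac{p^k}{n}.
\]
\end{proposition}

\subsection{Estimation of the values of all linear rules}

Bound \eqref{eq:bias} does not apply to a learned rule, which depends on the site. To treat all linear rules at once, we return to Assumption~\ref{a2} and estimate the Fourier transform
\[
a(z,\omega)=\int\tau(x)e^{\ii\omega\T x}\,\mathrm dP_z(x),\qquad\omega\in\mathbb R^p,
\]
at $z=0$. The difficulty is visible already for $\tau\equiv1$. Then $a(z,\omega)$ contains the factor $e^{\ii z\omega\T\mu}$, which oscillates at a rate of order $\sqrt p$ when a unit vector $\omega$ is aligned with $\mu$. The next proposition shows that one such factor is the only obstruction at the frequencies that matter. For $0<\eps\le1/4$, write
\[
\ell=\log(1/\eps),\qquad \bar p=p+\ell,\qquad r=\min(2,\delta^{-1/2}).
\]

\begin{proposition}\label{prop:structure}
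There are $C_1,C_2,C_3$ with the following property. Let Assumption~\ref{a2} hold with $I/2\preceq\Sigma\preceq2I$, let $|\tau|\le1$, and put $\eta=\eps^{C_1}$. With probability at least $1-4\eps$, the following hold for all $\omega\in\mathbb R^p$.
\begin{itemize}
\item[(i)] If $|a(0,\omega)|>\eps$, then $|a(1,\omega')|\ge3\eta$ for some $\omega'$ with $|\omega'-\omega|\le C_2\sqrt\ell$.
\item[(ii)] If $|a(1,\omega')|>\eta$ for some $\omega'$ with $|\omega'-\omega|\le C_2\sqrt\ell$, then $a(z,\omega)=e^{\ii\Delta z}b(z)$ on $[0,1]$. Here $\Delta$ is real, $|\Delta|\le C_3\bar p$, and $b$ is analytic and bounded by $\eps^{-C_3}$ on $\{|z|<r\}$.
\end{itemize}
\end{proposition}

The rate $\Delta$ is unknown, so the functions in (ii) do not form a convex class. They can still be extrapolated stably.

\begin{lemma}\label{lem:extra}
Let $0<h\le(r-1)/8$ and $K\ge1$. Let $b_1,b_2$ be analytic and bounded by $1$ on $\{|z|<r\}$, and let $\Delta_1,\Delta_2\in[-1/h,1/h]$. If $|e^{\ii\Delta_1z}b_1(z)-e^{\ii\Delta_2z}b_2(z)|\le h^{2K}$ on $[1-h,1]$, then $|b_1(0)-b_2(0)|\le Ce^{-cK}$.
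\end{lemma}

These two facts lead to the following learner.

\medskip\noindent\textbf{Algorithm 1 (local weighting and extrapolation).} Given $\eps\le1/4$, set $\eta=\eps^{C_1}$, $h=1/(C_4\bar p)$, $\gamma=\bar p^{-C_5\ell}$ and $\sigma=\eps^{1/3}$, where first $C_4\ge C_3$ and then $C_5$ are chosen large enough.
\begin{enumerate}
\item \emph{Standardize.} Transform all covariates affinely so that the RWD have sample mean $0$ and sample covariance $I$. Let $\hat\mu$ and $\hat S$ be the sample mean and covariance of the first half of the trial. Put $\hat P_z=N\{z\hat\mu,(1-z^2)I+z^2\hat S\}$.
\item \emph{Weight locally.} Put $\hat w_z=\min(\mathrm d\hat P_z/\mathrm d\hat P_1,1/\gamma)$. On a minimal $\gamma^2$-net of $[1-h,1]\times\{|\omega|\le1/\gamma\}$, let $\hat a(z,\omega)$ be the average of $\hat w_z(X_i)Z_ie^{\ii\omega\T X_i}$ over the second half of the trial. Off the net, use the nearest net point.
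\item \emph{Screen.} Call a frequency $|\omega|\le1/\sigma$ active if $|\hat a(1,\omega')|\ge2\eta$ for some $\omega'$ within $C_2\sqrt\ell$ of it.
\item \emph{Extrapolate.} For active $\omega$, find a pair $(\Delta,b)$ that obeys the bounds in Proposition~\ref{prop:structure}(ii) and satisfies $|e^{\ii\Delta z}b(z)-\hat a(z,\omega)|\le\sqrt\gamma$ on $[1-h,1]$. Put $\tilde a(\omega)=b(0)$. If $\omega$ is inactive or there is no such pair, put $\tilde a(\omega)=0$.
\item \emph{Invert.} Let $\bar t$ be $t$ clipped to $[-1/\sigma,1/\sigma]$. Let $\varphi_t$ be the convolution of $\one_{(\bar t,1/\sigma]}$ with the probability density proportional to $y^{-4}\sin^4\{y/(4\sigma)\}$. Then $\varphi_t(y)=\int_{|s|\le1/\sigma}\hat\varphi_t(s)e^{\ii sy}\,\mathrm ds$. Put $\hat G(d_{u,t})=\mathrm{Re}\int\hat\varphi_t(s)\tilde a(su)\,\mathrm ds$, and return a rule $\hat d$ that maximizes $\hat G$ up to $\eps$.
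\end{enumerate}
Countable dense sets of candidates suffice in Steps 4 and 5, so the choices can be made measurably.

\section{Minimax Properties}\label{sec:theory}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let $0<\eps\le1/4$, and suppose that
\[
\min(n,m)\ge\{p+\log(1/\eps)\}^{C\log(1/\eps)}.
\]
Run Algorithm 1 with input $\eps^{C_0}$, where $C_0$ is a large absolute constant. With probability at least $1-\eps$,
\[
\sup_{d\in\mathcal D}|\hat G(d)-G(d)|\le\eps\qquad\text{and}\qquad\mathrm{Reg}(\hat d)\le\eps .
\]
\end{theorem}

The site need not be drawn exactly at random. Suppose that the law of $\mu$ has a density at most $\Lambda$ with respect to $N(0,B)$, where the density may depend on $\tau$. The law of the data given $\mu$ is unchanged, so the conclusion holds with probability at least $1-\Lambda\eps$. A bound on the selection of \emph{sites} thus replaces the usual bound on the selection of \emph{individuals}.

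\begin{theorem}\label{thm:lower}
Consider the isotropic model with $p\ge C$ and $p\le n\le\exp(p^{1/3})$. For every learner of a linear rule, even one that knows $P_0$ and $P_1$, there is an outcome law satisfying Assumption~\ref{a1} under which $\E\,\mathrm{Reg}(\hat d)\ge n^{-C/\log p}$.
\end{theorem}

Taking $\eps=n^{-c/\log p}$ in Theorem~\ref{thm:upper} gives an expected regret of at most $2\eps\le\sqrt\eps$. Together the theorems determine the rate.

\begin{corollary}
If $p\ge C$, $p^C\le n\le\exp(p^{1/3})$ and $m\ge n$, then
\[
n^{-C/\log p}\le\inf_{\hat d}\ \sup\ \E\,\mathrm{Reg}(\hat d)\le n^{-c/\log p},
\]
where the supremum is over all laws satisfying Assumptions~\ref{a1} and~\ref{a2}.
\end{corollary}

For the average effect $\bar\tau=\int\tau\,\mathrm dP_0$ we can be exact. In the next theorem, Gaussian noise and a variance constraint replace the bounded outcomes.

\begin{theorem}\label{thm:exact}
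Consider the isotropic model with $P_0$ and $P_1$ known. Suppose that $Z_i=\tau(X_i)+\epsilon_i$ with independent $N(0,1)$ errors, and let $R(\hat\tau)$ be the supremum of $\{\E(\hat\tau-\bar\tau)^2\}^{1/2}$ over all $\tau$ with $\mathrm{Var}_{P_0}(\tau)\le1$. Let $p\to\infty$.
\begin{itemize}
\item[(a)] If $\log n/\log p\to\kappa\in(k,k+1)$ for an integer $k\ge0$, then $\inf_{\hat\tau}R(\hat\tau)\to e_k$, where the infimum is over all estimators. A truncated and recentered version of the weights $W_{q_k}$ attains the limit.
\item[(b)] If $\log n=o(p)$ and $\hat\tau=\sum_iw_iZ_i$, with weights that are nonnegative, sum to one and do not use the outcomes, then $\liminf R(\hat\tau)\ge\delta=e_0$.
\end{itemize}
\end{theorem}

Part (a) solves the bias--variance tradeoff in this model: the optimal order of correction is $\lfloor\log n/\log p\rfloor$. Part (b) covers normalized inverse sampling scores and entropy balancing, when used without regression adjustment. In the worst case they are no better than not weighting.

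\section{Discussion}\label{sec:disc}

In the Gaussian random-site model, a trial of polynomial size determines a near-optimal linear ITR for a population that it barely overlaps, whatever the treatment effect. The modeling burden moves from the outcomes to the covariates and to the choice of site. Negative weights are often read as a sign of reliance on an outcome model, but here the sampling design alone justifies them.

The results have limits. They concern sample size only, and we report no numerical experiments. Algorithm 1 uses a net of exponential size, and Theorem~\ref{thm:lower} shows that high accuracy is costly for any method. The two constants in the exponent of the regret do not match. Our result for non-Gaussian covariates covers only the evaluation of a fixed rule, with known covariate laws. It would be useful to learn rules for such covariates, to treat other rule classes, and to quantify the gain from a few more sites.

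\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

We use three classical facts. Write $D(x,s)$ for the closed disc with center $x$ and radius $s$.

\begin{itemize}
\item[(F1)] \emph{Two-constants theorem} (Ransford, 1995). Let $U$ be an open disc, $E\subset U$ a nondegenerate closed segment or disc, and $E'\subset U$ compact. There is $\kappa\in(0,1)$, depending only on $(U,E,E')$ up to similarity, with the following property. If $F$ is analytic, $|F|\le M$ on $U$ and $|F|\le\lambda M$ on $E$, then $|F|\le\lambda^\kappa M$ on $E'$.
\item[(F2)] \emph{Hypercontractivity} (Nelson, 1973). Let $(\Theta_j,X_j)$ be independent standard bivariate normal pairs with correlations in $[0,\delta]$. Then $\|\E\{f(\Theta)\mid X\}\|_2\le\|f\|_{1+\delta^2}$ and $\|\E\{f(X)\mid\Theta\}\|_{1+\delta^{-2}}\le\|f\|_2$.
\item[(F3)] \emph{Gaussian concentration} (Maurey, 1991; Vershynin, 2018). If $\Theta\sim N(0,I)$, then $\pr(\Theta\in\mathcal A)\,\pr\{\mathrm{dist}(\Theta,\mathcal A)>t\}\le e^{-t^2/4}$. An $L$-Lipschitz function of $\Theta$ is sub-Gaussian about its mean with variance proxy $L^2$.
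\end{itemize}

\section{Proofs of Lemma~\ref{lem:ek} and Proposition~\ref{prop:product}}

\begin{proof}[Proof of Lemma~\ref{lem:ek}]
Let $f(y)=\{(y-\delta)/(1-\delta y)\}^{k+1}=\sum_lf_ly^l$. Then $|f|=1$ on the unit circle and $|f_0|=\delta^{k+1}$. Identify the Hardy space $H^2$ with $\ell^2$, and let $\mathcal N$ be the space of sequences $\{\delta^lq(l)\}_{l\ge0}$ with $\deg q\le k$. A function is orthogonal to $\mathcal N$ exactly when it vanishes to order $k+1$ at $\delta$. Hence $\mathcal N^\perp=fH^2$.

Since $f\perp\mathcal N$, we have $|f_0|\le e_k\sum_{l\ge1}|f_l|$. By Cauchy--Schwarz,
\[
\sum_{l\ge1}|f_l|\le\frac{\pi}{\sqrt6}\max_{|y|=1}|f'(y)|\le\frac{3(k+1)}{1-\delta},
\]
which gives the lower bound. The function $(1-f_0f)/(1-f_0^2)$ is orthogonal to $fH^2$, so it lies in $\mathcal N$. Its constant term is $1$, and its other coefficients have $\ell^2$ norm $|f_0|(1-f_0^2)^{-1/2}$. This gives the upper bound.
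\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
Let $g=\tau d=\sum_Sg_S$ be the Hoeffding decomposition under $P_0$. Then $\int g_S\,\mathrm dP_z=z^{|S|}\E\{g_S(X)\mid\Theta\}$. These conditional expectations are orthogonal. Applying the maximal correlation bound in each coordinate of $S$ shows that their norms are at most $\delta^{|S|}\|g_S\|_2$. So \eqref{eq:bias} holds, and the mean squared conditional bias is at most $e_k^2$.

Next, $\mathrm dP_z/\mathrm dP_1=\prod_j\{1+(1-z)D_j\}$ with $D_j=\mathrm dP_{0j}/\mathrm dP_{1j}-1$. The variables $D_j(X_j)$ are independent and centered, with variances at most $\chi$. The weight $W_{q_k}$ is a fixed linear combination of their elementary symmetric polynomials of degrees at most $k$. Therefore $\E W_{q_k}^2\le C(k,\delta,\chi)p^k$, which bounds the variance term.
\end{proof}

\section{Proof of Proposition~\ref{prop:structure}}

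An affine change of variables reduces the model to $\mu_0=0$, $\Sigma=I$, $B=\mathrm{diag}(\delta_j^2)$ with $0\le\delta_j\le\delta$, and $\mu=B^{1/2}\Theta$. It changes distances between frequencies by a factor of at most $\sqrt2$, and it multiplies $a(z,\omega)$ by a unimodular factor free of $z$. So we work in these coordinates. Put $\Sigma_z=I-z^2B$.

\medskip\noindent\emph{Step 1: there are few separated large frequencies.} Let $R(\lambda)=\{2\log(2/\lambda^2)/(1-\delta^2)\}^{1/2}$. Suppose that $\omega_1,\dots,\omega_J$ are pairwise at least $R(\lambda)$ apart and that $|a(z,\omega_j)|\ge\lambda$ for all $j$. For suitable unimodular $s_j$,
\[
(J\lambda)^2\le\int\Big|\sum_js_je^{\ii\omega_j\T x}\Big|^2\mathrm dP_z\le J+J^2\lambda^2/2 ,
\]
because $\Sigma_z\succeq(1-\delta^2)I$. Hence $J\le2/\lambda^2$.

\medskip\noindent\emph{Step 2: proof of (i).} Take a maximal $R(\eps)$-separated subset of $\{\omega:|a(0,\omega)|>\eps\}$. It is nonrandom and has at most $2/\eps^2$ points. Fix one of them, $\omega_0$, and write $H(\Theta)=a(1,\omega_0)$. Since $|H|\le1$ and $\E H(\Theta)=a(0,\omega_0)$, the closed set $\{|H|\ge\eps/2\}$ has probability at least $\eps/2$. By (F3), outside an event of probability $\eps^3/2$, there is $\theta$ with $|\theta-\Theta|\le5\sqrt\ell$ and $|H(\theta)|\ge\eps/2$.

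Put $y=\Sigma_1^{-1}B^{1/2}(\theta-\Theta)$, so that $|y|\le C\sqrt\ell$, and define the entire function
\[
F(\zeta)=\int\tau(x)\exp\{\ii\omega_0\T x+\zeta y\T(x-\mu)\}\,\mathrm dP_1(x).
\]
Exponential tilting gives $F(1)=e^{y\T\Sigma_1y/2}H(\theta)$, so $|F(1)|\ge\eps/2$. Also $|F|\le e^{2|y|^2}\le\eps^{-C}$ on $\{|\zeta|<2\}$. By (F1) with $E=[-\ii,\ii]$, some $s\in[-1,1]$ has $|a(1,\omega_0+sy)|=|F(\ii s)|\ge3\eps^{C_1}$, if $C_1$ is large enough. A union bound over $\omega_0$ proves (i) with probability at least $1-\eps$, since $R(\eps)+|y|\le C\sqrt\ell$.

\medskip\noindent\emph{Step 3: large frequencies at different sites agree.} Let $\mathcal A$ be a set with $\pr(\Theta\in\mathcal A)\ge\eps$. Let $\omega(\theta)$ be a measurable choice of frequency with $|a\{1,\omega(\theta)\}|>\eta$ at each site $\theta\in\mathcal A$. Put
\[
v=\frac{1-\delta^2}{1+\delta^2},\qquad\beta=(\eta\eps)^{2/v},\qquad R_1=\{2\log(2/\beta)/v\}^{1/2}.
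\]
We claim that some nonrandom $\omega_*$ satisfies
\begin{equation}\label{eq:agree}
\pr\{\Theta\in\mathcal A,\ |\omega(\Theta)-\omega_*|\le R_1\}\ge\beta/2 .
\end{equation}

Draw $X\sim P_1$ given $\Theta$, and let $\Theta'$ be a conditionally independent copy of $\Theta$ given $X$. For a suitable $s$ with $|s|=\one_{\mathcal A}$, we have $\eta\eps\le\E\{s(\Theta)\tau(X)e^{\ii\omega(\Theta)\T X}\}$. Given $(\Theta,\Theta')$, the coordinates of $X$ are independent normal with variances $(1-\delta_j^2)/(1+\delta_j^2)\ge v$. Cauchy--Schwarz in $X$ therefore gives
\begin{equation}\label{eq:cs}
(\eta\eps)^2\le\E\big[s(\Theta)\overline{s(\Theta')}e^{\ii\{\omega(\Theta)-\omega(\Theta')\}\T X}\big]\le\E\,\mathcal K(\Theta,\Theta'),
\end{equation}
where $\mathcal K(\theta,\theta')=\one_{\mathcal A}(\theta)\one_{\mathcal A}(\theta')\exp\{-v|\omega(\theta)-\omega(\theta')|^2/2\}$.

This kernel factors as $\mathcal K(\theta,\theta')=\int f_y(\theta)f_y(\theta')\,\mathrm dy$, with
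\[
f_y(\theta)=(2v/\pi)^{p/4}\one_{\mathcal A}(\theta)e^{-v|\omega(\theta)-y|^2}\ge0 .
\]
By (F2) and H\"older's inequality,
\[
\E f_y(\Theta)f_y(\Theta')=\|\E\{f_y(\Theta)\mid X\}\|_2^2\le\|f_y\|_{1+\delta^2}^2\le\|f_y\|_1^{2v}\|f_y\|_2^{2(1-v)} .
\]
Integrate over $y$, apply H\"older's inequality again, and use $\int\|f_y\|_2^2\,\mathrm dy\le1$. This gives
\[
\E\,\mathcal K(\Theta,\Theta')\le\Big(\int\|f_y\|_1^2\,\mathrm dy\Big)^v=\{\E\,\mathcal K(\Theta,\Theta'')\}^v,
\]
where $\Theta''$ is an independent copy of $\Theta$. By \eqref{eq:cs}, some $\theta''\in\mathcal A$ has $\E\,\mathcal K(\Theta,\theta'')\ge\beta$. Since $e^{-vR_1^2/2}=\beta/2$, \eqref{eq:agree} holds with $\omega_*=\omega(\theta'')$.

\medskip\noindent\emph{Step 4: a nonrandom list of frequencies.} Start with an empty list $\mathcal L$. Let $\mathcal A$ be the set of sites at which some $\omega$ with $|a(1,\omega)|>\eta$ is farther than $R_1+R(\eta)$ from every point of $\mathcal L$. Both conditions are open in $\omega$, so a rational witness $\omega(\theta)$ can be chosen measurably. If $\pr(\Theta\in\mathcal A)\ge\eps$, add the point $\omega_*$ of Step 3 to $\mathcal L$ and repeat.

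Each round produces an event \eqref{eq:agree} of probability at least $\beta/2$. If a site belongs to the events of two rounds, its two witnesses are more than $R(\eta)$ apart. By Step 1, a site belongs to at most $2/\eta^2$ of these events. The procedure therefore stops with $|\mathcal L|\le4/(\beta\eta^2)\le\eps^{-C}$. With probability at least $1-\eps$, every $\omega$ that satisfies the hypothesis of (ii) is then within $R_2=C\sqrt\ell$ of $\mathcal L$.

\medskip\noindent\emph{Step 5: analyticity near the list.} Fix $\omega_0\in\mathcal L$. Expand $g(x)=\tau(x)e^{\ii\omega_0\T x}=\sum_\alpha g_\alpha\mathrm h_\alpha(x)$ in orthonormal Hermite polynomials, and put $u_j^2=\sum_{|\alpha|=j}|g_\alpha|^2$, so that $\sum_ju_j^2\le1$. For a polynomial $f$, a vector $\nu\in\mathbb R^p$ and $z\in[0,1]$,
\[
\int f(x)e^{\ii\nu\T x}\,\mathrm dP_z=e^{\ii z\nu\T\mu-\nu\T\Sigma_z\nu/2}\int f(x+\ii\Sigma_z\nu)\,\mathrm dP_z .
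\]
Apply Taylor's formula and Mehler's formula $\int\mathrm h_{\alpha'}\,\mathrm dP_z=z^{|\alpha'|}\boldsymbol\delta^{\alpha'}\mathrm h_{\alpha'}(\Theta)$, where $\boldsymbol\delta=(\delta_1,\dots,\delta_p)$. Term by term, this gives $a(z,\omega_0+\nu)=e^{\ii z\nu\T\mu}b_\nu(z)$ with
\begin{align*}
b_\nu(z)&=e^{-\nu\T\Sigma_z\nu/2}\sum_{j,l\ge0}z^l\sum_{|\alpha|=j}\frac{(\ii\Sigma_z\nu)^\alpha}{\sqrt{\alpha!}}\,U_{\alpha,l},\\
U_{\alpha,l}&=\sum_{|\alpha'|=l}\binom{\alpha+\alpha'}{\alpha}^{1/2}g_{\alpha+\alpha'}\,\boldsymbol\delta^{\alpha'}\mathrm h_{\alpha'}(\Theta).
\end{align*}
The Hermite series of $g$ converges in $L^1(P_z)$, because $\mathrm dP_z/\mathrm dP_0\in L^2(P_0)$. So the identity is valid whenever the double series converges absolutely, which we now check.

Let $N_{j,l}^2=\sum_{|\alpha|=j}|U_{\alpha,l}|^2$. Orthonormality and Vandermonde's identity give $\E N_{j,l}^2\le\delta^{2l}\binom{j+l}{j}u_{j+l}^2$. For complex $|z|\le r$ we have $|z^2\delta_j^2|\le\delta$. Thus $|\Sigma_z\nu|\le2|\nu|$ and $\mathrm{Re}(\nu\T\Sigma_z\nu)\ge0$. Also $\sum_{|\alpha|=j}|w^\alpha|^2/\alpha!=|w|^{2j}/j!$ for $w\in\mathbb C^p$. By Cauchy--Schwarz, uniformly over $|z|\le r$ and $|\nu|\le R_2$, the series for $b_\nu$ is dominated by
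\[
M=\sum_{j,l}\frac{(2R_2)^j}{\sqrt{j!}}\,r^lN_{j,l}.
\]
Use $r\delta\le\sqrt\delta$, Cauchy--Schwarz in $l$, and $\sum_l\binom{j+l}{j}\delta^l=(1-\delta)^{-j-1}$ to get
\[
\E M\le\sum_j\frac{(2R_2)^j}{\sqrt{j!}}(1-\delta)^{-(j+1)/2}\le Ce^{CR_2^2}\le\eps^{-C}.
\]
By Markov's inequality, with probability at least $1-\eps$ we have $M\le\eps^{-C_3}$ for all $\omega_0\in\mathcal L$. Every $b_\nu$ is then analytic and bounded as required. Finally, $|\Theta|\le C\sqrt{\bar p}$ with probability at least $1-\eps$, and then $\Delta=\nu\T\mu$ satisfies $|\Delta|\le C_3\bar p$. The four failure probabilities add up to $4\eps$. \qed

\section{Proof of Lemma~\ref{lem:extra}}

We first record a consequence of (F1). Let $4h\le s\le1$. Suppose that $F$ is analytic, $|F|\le M$ on $D(1,s)$ and $|F|\le h^KM$ on $[1-h,1]$. Then (F1) gives $|F|\le h^{\kappa K}M$ on $D(1,h)$, with $\kappa$ absolute. In Hadamard's three-circles theorem for the radii $h,s/2,s$, the inner circle has weight $\log2/\log(s/h)\ge\log2/\log(1/h)$. With $\kappa_1=\kappa\log2$, it follows that
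\begin{equation}\label{eq:small}
|F|\le e^{-\kappa_1K}M\quad\text{on }D(1,s/2).
\end{equation}

Let $s_0=(r-1)/2$. Let $\kappa_2$ be the exponent in (F1) for $U=\{|z|<r\}$, $E=D(1,s_0/2)$ and $E'=\{0\}$, and put $\alpha=\kappa_1\kappa_2s_0/4$. By enlarging $C$ we may assume that $K\ge8/\alpha$. By symmetry we may assume that $\Delta=\Delta_1-\Delta_2\in[0,2/h]$. Put $H(z)=e^{\ii\Delta z}b_1(z)-b_2(z)$, so that $|H|\le h^{2K}$ on $[1-h,1]$.

\medskip\noindent\emph{Slow oscillation: $\Delta s_0\le\alpha K$.} Here $|H|\le2e^{2\alpha K/s_0}$ on $\{|z|<r\}$. By \eqref{eq:small} with $s=s_0$ and then (F1), $|b_1(0)-b_2(0)|=|H(0)|\le2e^{-\kappa_1\kappa_2K/2}$.

\medskip\noindent\emph{Fast oscillation: $\Delta s_0>\alpha K$.} We show that $b_1(0)$ and $b_2(0)$ are both small. Put $s=\alpha K/\Delta\in[4h,s_0)$ and $M(t)=\max_{j=1,2}\max_{D(1,t)}|b_j|$. By (F1), it is enough to prove that $M(s_0/2)\le Ce^{-cK}$. If $M(s)\le h^K$, this follows from \eqref{eq:small} applied to each $b_j$ on $D(1,s_0)$.

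Otherwise $|H|\le h^KM(s)$ on $[1-h,1]$, while $|H|\le2e^{\alpha K}M(s)$ on $D(1,s)$. Since $\alpha\le\kappa_1/2$, \eqref{eq:small} gives $|H|\le2e^{-\alpha K}M(s)$ on $D(1,s/2)$. On $D(1+\ii s/4,s/8)$ we have $|e^{\ii\Delta z}|\le e^{-\alpha K/8}$, so
\[
|b_2|=|e^{\ii\Delta z}b_1-H|\le3e^{-\alpha K/8}M(s).
\]
On $D(1-\ii s/4,s/8)$ the same bound holds for $b_1=e^{-\ii\Delta z}(H+b_2)$. Applying (F1) inside $D(1,s)$ yields $M(s/2)\le3e^{-cK}M(s)$. By the three-circles theorem, $\log M(t)$ is convex in $\log t$, so $M(t/2)/M(t)$ is nonincreasing in $t$. Hence $M(s_0/2)\le3e^{-cK}M(s_0)\le3e^{-cK}$. \qed

\section{Proof of Theorem~\ref{thm:upper}}

Until the last step, $\eps$ denotes the input of the algorithm, and we assume that $\min(n,m)\ge\gamma^{-C}$. By choosing $C_5$, we can make $\gamma$ smaller than any fixed power of $\eps$ and of $1/\bar p$. We work in the standardized coordinates. Given the RWD, the standardization is a fixed affine map, which preserves Assumptions~\ref{a1} and~\ref{a2} and the class $\mathcal D$.

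\medskip\noindent\emph{Local weighting.} This step is a uniform version of the truncated plug-in argument of Adil and B{\l}asiok (2025). After whitening by the true covariance, each sample mean and covariance has a mean squared Euclidean or Frobenius error of at most $Cp^2/\min(n,m)$. So, with probability at least $1-2\eps$, all these errors are at most $\gamma^2$ and $|\mu|\le C\sqrt{\bar p}$. In particular, $|\mu_0|\le1$ and $I/2\preceq\Sigma\preceq2I$.

On this event all the covariance matrices involved have eigenvalues in $[c,C]$. Pinsker's inequality and the Gaussian formula for the KL divergence give
\[
\|\hat P_z-P_z\|_1\le C\gamma^2,\qquad\|P_z-P_{z'}\|_1\le C\sqrt{\bar p}\,|z-z'| .
\]
For $z\in[1-h,1]$, the parameters of $\hat P_z$ and $\hat P_1$ differ by at most $Ch\sqrt{\bar p}$ in these norms. The likelihood ratio of $N(y,I+E)$ to $N(0,I)$ has second moment $\det(I-E^2)^{-1/2}\exp\{y\T(I-E)^{-1}y\}$ when $\|E\|<1$. For large $C_4$, it follows that $\int(\mathrm d\hat P_z/\mathrm d\hat P_1)^2\,\mathrm d\hat P_1\le2$. Thus, for any $|g|\le1$,
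\[
\Big|\int\hat w_zg\,\mathrm dP_1-\int g\,\mathrm dP_z\Big|\le\gamma^{-1}\|P_1-\hat P_1\|_1+2\gamma+\|\hat P_z-P_z\|_1\le C\gamma .
\]
The net has logarithmic size at most $Cp\log(1/\gamma)$, and the summands in $\hat a$ are bounded by $1/\gamma$. By Hoeffding's inequality, with conditional probability at least $1-\eps$, all the averages are within $\gamma$ of their means. Since $a$ is $C\sqrt{\bar p}$-Lipschitz in $(z,\omega)$, we obtain
\begin{equation}\label{eq:local}
|\hat a(z,\omega)-a(z,\omega)|\le C\gamma<\sqrt\gamma<\eta\qquad(1-h\le z\le1,\ |\omega|\le1/\gamma).
\end{equation}

\medskip\noindent\emph{Extrapolation.} Apply Proposition~\ref{prop:structure} conditionally on the RWD. With probability at least $1-7\eps$, its conclusions and \eqref{eq:local} all hold. Let $|\omega|\le1/\sigma$. If $\omega$ is inactive, (i) gives $|a(0,\omega)|\le\eps$. If $\omega$ is active, (ii) applies, and by \eqref{eq:local} the true pair $(\Delta,b)$ is feasible in Step 4. The true and fitted curves then differ by at most $2\sqrt\gamma$ on $[1-h,1]$.

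Choose $K=C\ell$ so that the bound of Lemma~\ref{lem:extra} is at most $\eps^{C_3+1}$, and choose $C_5$ so that $2\sqrt\gamma\le h^{2K}$. Apply the lemma to the two curves multiplied by $\eps^{C_3}$. In both cases we get
\begin{equation}\label{eq:fourier}
|\tilde a(\omega)-a(0,\omega)|\le\eps\qquad(|\omega|\le1/\sigma).
\end{equation}

\medskip\noindent\emph{Inversion.} The constants in this paragraph are absolute. The smoothing density has first absolute moment $C\sigma$, so $\varphi_t$ is within $C\sigma$ of $\one_{(\bar t,1/\sigma]}$ in $L^1(\mathbb R)$. Under $P_0$, the variable $u\T X$ has a bounded density and a bounded second moment. Hence
\[
\int|\varphi_t(u\T x)-d_{u,t}(x)|\,\mathrm dP_0\le C\sigma+P_0(|u\T X|\ge1/\sigma)\le C\sigma .
\]
Moreover, $\int\tau(x)\varphi_t(u\T x)\,\mathrm dP_0=\int\hat\varphi_t(s)a(0,su)\,\mathrm ds$ and $\int|\hat\varphi_t|\le\sigma^{-2}$. By \eqref{eq:fourier},
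\[
\sup_{\mathcal D}|\hat G-G|\le C\sigma+\eps\sigma^{-2}\le C\eps^{1/3},
\]
and so $\mathrm{Reg}(\hat d)\le C\eps^{1/3}$. Replacing $\eps$ by $\eps^{C_0}$ gives the stated bounds and probability. The requirement $\min(n,m)\ge\gamma^{-C}$ then follows from the assumed sample size. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Write $\rho(x,x')=x\T x'/(|x||x'|)$. Let $\Gamma_1,\Gamma_2,\dots$ be independent tensors of orders $1,2,\dots$ with i.i.d.\ standard normal entries, and put $\xi_l(x)=\langle\Gamma_l,(x/|x|)^{\otimes l}\rangle$. The field $\xi_l$ has covariance $\rho(x,x')^l$. Adding the unit tensor $(\Theta/|\Theta|)^{\otimes l}$ to $\Gamma_l$ adds $\rho_i^l$ to $\xi_l(X_i)$, where $\rho_i=\rho(\Theta,X_i)$. Bernstein's inequality for $\Theta\T X_i$, $|\Theta|^2$ and $|X_i|^2$ gives
\begin{equation}\label{eq:rho}
\pr(|\rho_i-\delta|>s)\le Ce^{-cps^2}.
\end{equation}
For independent $X,X'\sim P_0$, the moments of the uniform law on the sphere give
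\begin{equation}\label{eq:mom}
\E\rho(X,X')^{2l}\le(2l/p)^l .
\end{equation}

\medskip\noindent\emph{Two priors.} Let $K=\lceil16\log n/\log p\rceil$, so that $16\le K\le\sqrt p/2$ for large $p$. Define
\[
F(y)=\sum_{j=K}^{2K-1}\binom{2K-1}{j}(y/\delta)^j(1-y/\delta)^{2K-1-j}=\sum_{l=K}^{2K-1}f_ly^l .
\]
By the binomial theorem, $\sum_l|f_l|\le C^K$ and $|1-F(y)|\le C^K|y-\delta|^K$ on $[-1,1]$. Cut $\mathbb R^p$ into $J$ parallel slabs of equal $P_0$-probability, where $J$ is as large as needed below. Let $N(x)$ take independent standard normal values on the slabs. For $t\in(0,1]$, put
\[
\xi=N+\sum_{l=K}^{2K-1}\xi_l,\qquad\tau_\pm=\sin(\xi\pm t),\qquad Y^*(a)=\{1+(2a-1)\tau_\pm(X)\}/2 .
\]
The field and the sign are drawn independently of the site, and the sign is uniform. Assumption~\ref{a1} holds, $Z_i=\tau_\pm(X_i)$, and the prior mean of $\tau_\pm(x)$ is $\pm\lambda$ with $\lambda=e^{-(K+1)/2}\sin t$.

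\medskip\noindent\emph{The sign cannot be detected.} By \eqref{eq:rho}, with probability at least $4/5$ all $|\rho_i-\delta|\le p^{-1/4}$ and the $X_i$ lie in distinct slabs. Condition on such a site and such covariates. Add $2tf_l(\Theta/|\Theta|)^{\otimes l}$ to each $\Gamma_l$, and add $2t\{1-F(\rho_i)\}$ to $N$ on the slab of $X_i$. This raises every $\xi(X_i)$ by exactly $2t$. The KL divergence between the laws of the data under the two signs is therefore at most half the squared length of this shift, which is
\[
2t^2\Big[\sum_lf_l^2+\sum_i\{1-F(\rho_i)\}^2\Big]\le t^2C^K(1+np^{-K/2})\le2t^2C^K .
\]
So we can choose $t\ge C^{-K}$ such that the total variation distance is at most $1/2$. Then $\lambda\ge C^{-K}$.

\medskip\noindent\emph{The sign determines the values.} By \eqref{eq:mom} and the Hilbert--Schmidt bound, the covariance operator of $\xi$ on $L^2(P_0)$ has norm at most
\[
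K(2K/p)^{K/2}+1/J\le\chi:=2Kp^{-K/4}.
\]
Thus $\int\tau_\pm(d-d')\,\mathrm dP_0$ is a Lipschitz function of the Gaussian coefficients, with constant $\sqrt\chi\,\|d-d'\|_{L^2(P_0)}$. By (F3), the centered process $G(d)\mp\lambda\int d\;\mathrm dP_0$ has sub-Gaussian increments. The class $\mathcal D$ contains $0$ and has VC dimension $p+1$. Dudley's entropy bound for VC classes (Vershynin, 2018, Chapter 8) gives
\[
\E S\le C\sqrt{p\chi}\le C\sqrt K\,p^{-K/16},\qquad S=\sup_{d\in\mathcal D}\Big|G(d)\mp\lambda\int d\;\mathrm dP_0\Big| .
\]
For large $p$, this is at most $\lambda/20$.

Let $\hat\pi=\int\hat d\;\mathrm dP_0$. Comparing $\hat d$ with the two constant rules shows that the regret is at least $\lambda(1-\hat\pi)-2S$ under the plus sign and at least $\lambda\hat\pi-2S$ under the minus sign. The Bayes regret is therefore at least
\[
\tfrac45\cdot\tfrac12\cdot(1-\tfrac12)\lambda-\lambda/10=\lambda/10\ge n^{-C/\log p}.
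\]
Some realization of the contrast has at least this expected regret. \qed

\section{Proof of Theorem~\ref{thm:exact}}

\noindent\emph{Upper bound in (a).} Write $W=W_{q_k}$, and first condition on a site with $|\Theta|^2\le2p$. The derivatives at $z=1$ of $\log(\mathrm dP_z/\mathrm dP_1)(X)$ are linear combinations, with bounded coefficients, of $p$, $|\Theta|^2$, $\Theta\T(X-\mu)$ and $|X-\mu|^2$. For each fixed $s<\infty$, they have $L^s(P_1)$ norms of order $p$. The first derivative is centered, so its norm is of order $\sqrt p$. Hence the $j$th derivative has norm $O(p^{j/2})$, and Fa\`a di Bruno's formula and H\"older's inequality give $\|W\|_s=O(p^{k/2})$.

Put $T=p^{(k+\kappa)/4}$ and $\tilde W=W\one(|W|\le T)$. Then $T^2/n\to0$. For large $s$, also $\|W-\tilde W\|_2^2\le\|W\|_s^sT^{2-s}\to0$, uniformly over these sites. At the other sites, put $\tilde W=1$. Let $\bar W$ and $\bar Z$ be the sample means of $\tilde W(X_i)$ and $Z_i$, and define
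\[
\hat\tau=\frac1n\sum_i\tilde W(X_i)Z_i+(1-\bar W)\bar Z .
\]
The weights sum to one, so we may assume that $\bar\tau=0$. Then $v(\Theta)^2=\E(Z^2\mid\Theta)$ has mean at most $2$.

When $|\Theta|^2\le2p$, the first term of $\hat\tau$ is within $(T/\sqrt n+\|W-\tilde W\|_2)v(\Theta)$ of $\int W\tau\,\mathrm dP_1$ in conditional $L^2$ norm. For the second term, split $\bar Z$ into its conditional mean and the remainder, and use $\int W\,\mathrm dP_1=1$ and $|\bar W|\le T$. Its norm is then at most $\{(1+2T)/\sqrt n+\|W-\tilde W\|_2\}v(\Theta)$. By \eqref{eq:bias}, these sites contribute at most $e_k^2+o(1)$ to the mean squared error. The other sites contribute at most
\[
2/n+\E\big[\one(|\Theta|^2>2p)\,\E\{\tau(X)\mid\Theta\}^2\big],
\]
which tends to zero uniformly in $\tau$, by (F2) and H\"older's inequality.

\medskip\noindent\emph{Lower bound in (a).} For $L>k$, define $e>0$ like $e_k$, but with the supremum restricted to $1\le l\le L$. By compactness, $e\uparrow e_k$ as $L\to\infty$. On polynomials of degree at most $k$, normed by $\max_{1\le l\le L}\delta^l|q(l)|$, the functional $q\mapsto q(0)$ has norm $1/e$. By the Hahn--Banach theorem, $q(0)=-\sum_{l=1}^Lf_l\delta^lq(l)$ for some $f_l$ with $\sum_l|f_l|=1/e$. Equivalently, $f(y)=1+\sum_lf_ly^l$ vanishes to order $k+1$ at $\delta$. By \eqref{eq:rho},
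\[
\E\sum_if(\rho_i)^2=O(np^{-k-1})\to0 .
\]

Fix $\alpha\in(0,1)$ and $s>0$, and use the prior
\[
\tau=t+\xi,\qquad t\sim N(0,s^2),\qquad\xi=\sum_{l=1}^L(\alpha e|f_l|)^{1/2}\xi_l .
\]
Given the site and the covariates, this is a Gaussian linear model in $(t,\Gamma_1,\dots,\Gamma_L)$. Let $\mathcal J$ be its posterior precision matrix. Let $x$ be the direction that adds $1$ to $t$ and adds $\mathrm{sign}(f_l)\{|f_l|/(\alpha e)\}^{1/2}(\Theta/|\Theta|)^{\otimes l}$ to $\Gamma_l$. It changes $\tau(X_i)$ by $f(\rho_i)$, so
\[
x\T\mathcal Jx=s^{-2}+(\alpha e^2)^{-1}+\sum_if(\rho_i)^2 .
\]
By Cauchy--Schwarz, the posterior variance of $t$ is at least $1/(x\T\mathcal Jx)$. By Jensen's inequality, the Bayes risk for $t$ is at least $\{s^{-2}+(\alpha e^2)^{-1}\}^{-1}-o(1)$.

The field $\xi$ has pointwise variance $\alpha$. By \eqref{eq:mom}, $\int\xi\,\mathrm dP_0\to0$ and $\int\xi^2\,\mathrm dP_0\to\alpha$ in $L^2$ under the prior. Thus $\bar\tau-t\to0$ in $L^2$, and $\mathrm{Var}_{P_0}(\tau)\le1$ with probability tending to one. Clip any estimator $\hat\tau$ to $[-M,M]$. Its Bayes risk for $t$ is then at most
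\[
\{R(\hat\tau)+o(1)\}^2+4\,\E\{t^2\one(|t|>M)\}+o(1).
\]
Let $p\to\infty$, then $M\to\infty$, $s\to\infty$, $\alpha\uparrow1$ and $L\to\infty$. This gives $\liminf\inf_{\hat\tau}R(\hat\tau)\ge e_k$.

\medskip\noindent\emph{Part (b).} Averaging over the $p$ contrasts $\tau(x)=x_j$ gives $R(\hat\tau)^2\ge p^{-1}\E|\sum_iw_iX_i|^2$. Since the weights are nonnegative and sum to one,
\[
\Big|\sum_iw_iX_i\Big|\ge\min_i\frac{\Theta\T X_i}{|\Theta|}=\delta|\Theta|-O_P\big\{\sqrt{\log(2n)}\big\}=\{\delta+o_P(1)\}\sqrt p .
\]
Fatou's lemma completes the proof. \qed

\end{document}
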